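# Who Teaches and Who Follows: Exact Regret Thresholds in Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents repeatedly play a known nondegenerate bimatrix game for a known number $T$ of rounds. Each must keep its regret within a budget against every opponent, and both budgets lie strictly between the orders $\sqrt T$ and $T$. The row player's budget applies to ordinary regret, and the column player's to regret summed over a slowly growing number of time windows. We attach to each Nash equilibrium an explicit number, its leverage, and assume that the ratio of the row budget to the column budget is not one of these numbers. The column player can impose an equilibrium on all such opponents exactly when its leverage exceeds the ratio. If several equilibria qualify, the row player can impose nothing. If one qualifies, the row player can impose that one and nothing else. If none does, the row player can impose exactly the points of a polytope containing all correlated equilibria. The equilibrium of greatest leverage is the risk-dominant one in $2\times2$ coordination games, and the potential maximizer, when unique, in weighted potential games.

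## 1. INTRODUCTION

### 1.1 Topic and context

An agent in a repeated game can *follow*, by adapting to its opponent, or *teach*, by insisting on an outcome until the opponent adapts. Knobbout [16] and Knobbout and Vreeswijk [17] asked how one strategy can do both when nobody has assigned the roles. Their strategy teaches for a limited time and follows if the lesson fails.

This leaves open what happens when the opponent reasons in the same way. If both agents must be good followers, and both are free to resist for a while, which of them gets to teach, and what can it teach?

### 1.2 Motivation

The usual formal promise of a follower is a bound on its regret. Such a bound also limits stubbornness, since an agent accumulates regret while it insists on an action that is not working. We therefore read a regret bound as a *budget* that can be spent on teaching or on resisting.

Most work on manipulating learners fixes the roles beforehand and puts no regret constraint on the teacher. Once both agents are constrained, the roles have to be derived from the game and the two budgets.

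### 1.3 Objectives and approach

We derive them for all nondegenerate two-player games with complete information and a known horizon. The row player has budget $\kappa r$ for ordinary regret. The column player has budget $r$ for the sum of its regrets over any $K$ disjoint time windows. Here $K\to\infty$ and $K\sqrt T\ll r\ll T$.

The *leverage* $\rho(f)$ of an equilibrium $f$ measures how much regret the column player can inflict, per unit of its own, on a row player who departs from $f$. Theorem 1 shows that, for $\kappa$ different from these finitely many numbers, they determine every outcome the row player can teach and every equilibrium the column player can teach. Three consequences stand out.

1. **Resisting is as hard as teaching.** For each equilibrium $e$, either the row player can teach $e$, or the column player can teach another equilibrium.
2. **There is a sharp transition.** Above the largest leverage, the row player can teach every correlated equilibrium, without communication or payments. Below it, the row player can teach at most one outcome.
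3. **Budgets select an equilibrium.** Only the equilibrium of greatest leverage can be teachable by both players. This recovers risk dominance and potential maximization without assuming any particular learning rule.

The proof rests on a function $\Phi$ of the row player's mixed strategy. Its zeros turn out to be equilibrium strategies, and they give the column player a way to teach. Wherever it is positive, the row player can make the opponent choose between spending its budget and letting the row player earn negative regret.

### 1.4 Outline

Sections 2 and 3 define the setting, teaching and following. Section 4 discusses past research. Section 5 states the criterion, and Section 6 constructs the strategies that prove it. Section 7 discusses its limits.

## 2. SETTING AND DEFINITIONS

### 2.1 Games in normal form

The players Row and Column have $m,n\ge2$ actions and payoff matrices $A,B$. Their mixed strategies form the simplices $\Delta_m,\Delta_n$, and pure actions are identified with unit vectors. We write $A(x,y)=x^{\top}Ay$ for arbitrary vectors, and likewise for $B$. Column's loss from playing $y$ against $x$ is
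$$g(x,y)=\max_l B(x,l)-B(x,y).$$

An *outcome* is a distribution on action pairs. We identify a Nash equilibrium $f=(x_f,y_f)$ with the outcome $x_f\otimes y_f$. Norms are Euclidean.

**Definition 1.** *A game is* nondegenerate *if no mixed strategy has more pure best responses than the size of its support.*

Almost every game is nondegenerate, and we assume this throughout. Such a game has finitely many equilibria. In each of them the two supports have equal size and coincide with the sets of pure best responses [20]. The equilibrium partners of a strategy form a convex set, so an equilibrium is determined by either of its strategies.

**Proposition 1.** *The following hold, also with the players exchanged.*

*(a) If $(x,y)$ is an equilibrium and $x'\in\Delta_m$ satisfies $A(x',j)\ge A(x,j)$ for all $j\in\operatorname{supp}y$, then $x'=x$.*

*(b) If $j$ is a best response to $x$, it is the unique best response to some strategies arbitrarily close to $x$.*

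*(c) For each equilibrium $f$ and $\varepsilon>0$ there is $\eta>0$ with the following property. If an outcome $z$ is within $\eta$ of some $x_f\otimes y$, and neither player gains more than $\eta$ at $z$ by deviating to a fixed action, then $\|z-f\|\le\varepsilon$.*

*Proof.* (a) Let $I,J$ be the supports of $x,y$. Averaging the inequalities with weights $y$ shows that $x'$ is a best response to $y$. So $x'$ is supported on $I$ and all the inequalities are equalities.

If $x'\ne x$, the $|I|-1$ equations on $\mathbb R^J$ that make Row indifferent on $I$ are therefore linearly dependent. Together with the normalization, they have a line of solutions through $y$. Move along this line until a coordinate vanishes or another row becomes a best response. The strategy reached violates nondegeneracy.

(b) Take a vertex $v$ of the polytope of strategies to which $j$ is a best response. If $v$ has support size $s$ and $b$ pure best responses, then $(m-s)+(b-1)\le m-1$ of the defining inequalities are tight. A vertex needs $m-1$ independent tight inequalities, so all the tight ones are independent. Hence some nearby point satisfies every inequality strictly. Mix a small amount of that point into $x$.

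(c) A limit of such outcomes as $\eta\to0$ is an equilibrium in which Row plays $x_f$. It must be $f$, and the claim follows by compactness. □

### 2.2 Repeated games and regret

In round $t\le T$ the players choose mixed actions $x_t,y_t$ as functions of the history. The actions $i_t,j_t$ are drawn independently and observed by both. The empirical outcome is $z_T=\frac1T\sum_t i_t\otimes j_t$. For an interval $I$ of rounds, put
$$\mathrm{Reg}_1(I)=\max_k\sum_{t\in I}A(k-i_t,j_t),\qquad \mathrm{Reg}_2(I)=\max_l\sum_{t\in I}B(i_t,l-j_t).$$

**Definition 2.** *Row's* ordinary regret *and Column's* window regret *are*
$$M_1=\max_{0\le t\le T}\mathrm{Reg}_1([1,t]),\qquad M_2=\max\sum_q\mathrm{Reg}_2(I_q),$$
*where the last maximum is over all families of at most $K$ disjoint intervals.*

For $K=1$, window regret is the adaptive regret of [13]. Under ordinary regret, a good period pays for a bad one. Under window regret it does not.

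Fix $\kappa>0$ and sequences $r=r_T$, $K=K_T$ with
$$K\to\infty,\qquad K\sqrt T=o(r),\qquad r=o(T).\tag{1}$$
Row's budget is $\kappa r$ and Column's is $r$. Every $r$ strictly between the orders $\sqrt T$ and $T$ is allowed, and $K$ may grow arbitrarily slowly.

A *strategy* means one behavioural strategy for each horizon. It may depend on the game and the budgets. Limits are taken as $T\to\infty$. Constants may depend on the game and on fixed parameters, but never on $T$ or the opponent.

### 2.3 Two standard tools

Choose $\nu=\nu_T$ with $\sqrt T=o(\nu)$ and $K\nu=o(r)$. By the maximal Azuma inequality, the following event $E$ has probability $1-o(1)$, uniformly over all pairs of strategies. On every interval $I$,
$$\sum_I i_t\otimes j_t=\sum_I x_t\otimes j_t+O(\nu)=\sum_I i_t\otimes y_t+O(\nu).\tag{2}$$

We also use projected gradient ascent with step $T^{-1/2}$ [25]. Consider affine gains with bounded gradients on a fixed compact convex set. On every interval, the total gain of this algorithm is at least that of any fixed point minus $O(\sqrt T)$. Applied to a player's own payoffs, it gives regret $O(\nu)$ on every interval when $E$ holds, and hence window regret $o(r)$.

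## 3. WHAT IT MEANS TO TEACH AND TO FOLLOW

### 3.1 Following

**Definition 3.** *A strategy is a* learner *if the probability that it exceeds its budget tends to zero, uniformly over all opponents.*

Nothing else is assumed. In particular, a learner may be designed to frustrate one specific teacher.

### 3.2 Teaching

**Definition 4.** *A player* can teach *the outcome $\mu$ if it has a learner such that, against every learner of the other player, $z_T\to\mu$ in probability.*

A teacher is thus itself a follower. We obtain such strategies in the sequential manner of [16]. Given a strategy and a constant $\theta<1$, its *guarded version* runs the strategy until the player has used more than the fraction $\theta$ of its budget. From then on it plays gradient ascent on its own payoffs.

**Proposition 2.** *(a) If Row can teach $\mu$ and Column can teach $\mu'$, then $\mu=\mu'$.*

*(b) Every guarded strategy is a learner.*

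*(c) A player can teach $\mu$ if there is $\theta<1$ such that, for every $\varepsilon>0$, it has a strategy with the following property for all large $T$. Whenever $E$ holds and the opponent stays within budget, the player uses at most the fraction $\theta$ of its budget and $\|z_T-\mu\|\le\varepsilon$.*

*Proof.* For (a), let the two teachers play each other. For (b), the round that triggers the guard adds $O(1)$ to the regret, and the remaining rounds add $O(K\nu)=o(r)$ on $E$.

For (c), let $\varepsilon$ tend to zero slowly enough with $T$, and guard the resulting strategy. A learner stays within budget against the unguarded strategy with probability $1-o(1)$. So with probability $1-o(1)$ the guard is never triggered and the two versions produce the same play. □

## 4. PAST RESEARCH

### 4.1 Economic research

Risk dominance is due to Harsanyi and Selten [12], and potential games to Monderer and Shapley [19]. Adjustment processes with vanishing noise select risk-dominant equilibria [14, 22] and potential maximizers [5]. Ellison [10] studies when one rational player can move a population of fictitious players to another equilibrium. These results concern specified adjustment rules, whereas ours quantifies over all rules that meet a regret bound.

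The contest between two budgets resembles the war of attrition in reputational bargaining [2], although our model has no prior beliefs or discounting.

### 4.2 AI research

Early teaching strategies include Bully and Godfather [18]. SPaM [8] and AWESOME [7] combine insisting with adapting. The criterion of [16, 17] asks in addition that a strategy be able to teach its own following component.

Deng, Schneider and Sivan [9] show that, under a mild condition on the game, an unconstrained player can approach its Stackelberg payoff against every no-regret learner. Learners can also be steered by payments [23], or by exploiting a known update rule [24]. Relative learning speed determines the order of play in a model of strategic classification [26], and its effect on pairs of no-regret algorithms is examined in [21].

The closest work is by Brown, Schneider and Vodrahalli [6]. They associate a polytope with each pair of regret notions, and show that each of its points is reached by *some pair* of learners. The polytope $\mathcal P$ below is one of theirs. We determine when *one* learner can force its points on all learners of the other player.

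Two earlier ideas enter our proofs. Algorithm 1 is an approachability strategy [4], built by the reduction to online optimization in [1]. Algorithm 2 uses exponential weights [11]. Its alternative between equilibrium and negative regret is related to a result of Anagnostides et al. [3], proved when both players use optimistic mirror descent. We know of no earlier result that determines the budget ratios at which teaching becomes possible.

## 5. A GENERAL CRITERION

### 5.1 Leverage

For $\lambda\ge0$ and $w\in\Delta_m$, define
$$\Phi_\lambda(w)=\max_{x\in\Delta_m}\ \min_j\ \big[A(x-w,j)+\lambda g(x,j)\big].$$
This function is continuous, and nondecreasing in $\lambda$. Taking $x=w$ shows that it is nonnegative. It vanishes exactly when
$$\text{for every }x\text{ there is a }j\text{ with }\quad A(w-x,j)\ge\lambda g(x,j).\tag{3}$$
In words, Column can answer any $x$ so that Row's regret for not playing $w$ is at least $\lambda$ times Column's own loss.

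**Definition 5.** *The* leverage *of an equilibrium $f$ is*
$$\rho(f)=\sup\{\lambda\ge0:\Phi_\lambda(x_f)=0\}\in[0,\infty].$$
*We write $\rho'(f)$ for the same quantity with the players exchanged.*

Since $g$ is a maximum over $n$ actions, $\Phi_\lambda(w)$ is the largest value of $n$ linear programs.

Let $\mathcal P$ be the polytope of outcomes $\mu$ satisfying
$$\sum_{i,j}\mu(i,j)A(k-i,j)\le0\quad\text{for all }k,\qquad \sum_i\mu(i,j)B(i,l-j)\le0\quad\text{for all }j,l.\tag{4}$$
It contains every correlated equilibrium.

**Theorem 1.** *Let the game be nondegenerate, let the budgets satisfy (1), and suppose that $\kappa$ is not the leverage of any equilibrium. Let $S$ be the set of equilibria $f$ with $\rho(f)>\kappa$.*

*Column can teach an equilibrium if and only if it belongs to $S$. The set of outcomes that Row can teach is*

1. *$\mathcal P$, if $S$ is empty;*
2. *$S$, if $S$ has one element;*
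3. *empty, if $S$ has two or more elements.*

### 5.2 Formal properties

Condition (3) does not mention equilibrium. The next proposition shows that it nevertheless forces one.

**Proposition 3.** *(a) Every equilibrium has positive leverage.*

*(b) For $\lambda>0$, the zeros of $\Phi_\lambda$ are exactly the strategies $x_f$ of equilibria with $\rho(f)\ge\lambda$.*

*(c) If $0<\lambda<\rho(f)$, there is $c>0$ such that, for every $x$,*
$$\max_j\big[A(x_f-x,j)-\lambda g(x,j)\big]\ge c\|x-x_f\|.\tag{5}$$

*Proof.* We use the following fact twice. A continuous piecewise affine function on $\Delta_m$ that vanishes at $w$ and is positive elsewhere is at least $c\|x-w\|$ for some $c>0$. To see this, choose $c$ to fit the finitely many vertices of its pieces and use convexity of the norm.

(a) Let $J=\operatorname{supp}y_f$. By Proposition 1(a), $\max_{j\in J}A(x_f-x,j)$ is positive for $x\ne x_f$, so it is at least $c\|x-x_f\|$. For $j\in J$ we have $g(x_f,j)=0$, and hence $g(x,j)\le C\|x-x_f\|$ for a constant $C>0$. Thus (3) holds with $\lambda=c/C$.

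Parts (b) and (c) follow from one claim.

*Claim.* Let $0\le\lambda_0<\lambda_1$ and $\Phi_{\lambda_1}(w)=0$. Suppose that $A(w-x,j)\le\lambda_0g(x,j)$ for all $j$. Then there is an equilibrium $(x,y)$ with $A(w,j)=A(x,j)$ for all $j\in\operatorname{supp}y$.

To prove it, let
$$J_0=\{j: g(x,j)=0\text{ and }A(w-x,j)=0\}.$$
Fix $x'\in\Delta_m$ and put $x_s=x+s(x'-x)$. By (3), some fixed $j$ satisfies $A(w-x_s,j)\ge\lambda_1g(x_s,j)$ along a sequence $s\downarrow0$. In the limit,
$$\lambda_1g(x,j)\le A(w-x,j)\le\lambda_0g(x,j),$$
so $j\in J_0$. Consequently $sA(x-x',j)=A(w-x_s,j)\ge0$.

Every $x'$ therefore has a $j\in J_0$ with $A(x-x',j)\ge0$. The minimax theorem gives one mixed strategy $y$ on $J_0$ with $A(x-x',y)\ge0$ for all $x'$. This proves the claim.

(b) If $\Phi_\lambda(w)=0$, apply the claim with $x=w$, $\lambda_0=0$ and $\lambda_1=\lambda$. It shows that $w=x_f$ for an equilibrium $f$. By continuity and monotonicity, $\Phi_\lambda(x_f)=0$ is equivalent to $\lambda\le\rho(f)$.

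(c) Choose $\lambda_1\in(\lambda,\rho(f))$. If the left side of (5) is at most zero at $x$, apply the claim with $w=x_f$ and $\lambda_0=\lambda$. Proposition 1(a) then gives $x=x_f$. So the left side vanishes at $x_f$ and is positive elsewhere, and it is piecewise affine. □

## 6. THE TEACHING STRATEGIES

### 6.1 Defending an equilibrium

Fix $0<\lambda<\rho(f)$, and take $c$ from (5). Let $W$ be the set of pairs $(p,U)\in\mathbb R^n\times\mathbb R^{m\times n}$ with $p\ge0$, $\sum_lp_l\le1$ and $\|U\|\le1$. Each pair defines a matrix
$$G_{p,U}(i,j)=\lambda\sum_lp_lB(i,l-j)+c\,\langle U,(i-x_f)\otimes j\rangle-A(x_f-i,j).$$
By (5), every $x$ has a $j$ with $G_{p,U}(x,j)\le0$. By the minimax theorem, some $y$ satisfies $G_{p,U}(i,y)\le0$ for all $i$.

**Algorithm 1 (for Column).** Start at any point of $W$. In each round $t$:

1. Play a $y_t$ with $G_{p_t,U_t}(i,y_t)\le0$ for all $i$.
2. Update $(p_t,U_t)$ by projected gradient ascent on the affine gain $(p,U)\mapsto G_{p,U}(i_t,y_t)$.

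**Proposition 4.** *On $E$, every interval $I$ during which Algorithm 1 runs satisfies*
$$\lambda\,\mathrm{Reg}_2(I)^++c\Big\|\sum_I(i_t-x_f)\otimes j_t\Big\|\le\sum_IA(x_f-i_t,j_t)+O(\nu).\tag{6}$$
*Consequently Column can teach $f$ whenever $\kappa<\rho(f)$.*

*Proof.* Every gain collected by gradient ascent is at most zero. Hence $\sum_IG_{p,U}(i_t,y_t)\le O(\sqrt T)$ for every fixed $(p,U)$. Replace $y_t$ by $j_t$ using (2), and maximize over $W$. This gives (6).

Now choose $\lambda\in(\kappa,\rho(f))$ and suppose that $M_1\le\kappa r$. Any family of at most $K$ windows extends to a partition of $[1,T]$ into at most $2K+1$ intervals. Summing (6) over this partition gives
$$\lambda M_2\le\sum_{t\le T}A(x_f-i_t,j_t)+O(K\nu)\le\kappa r+o(r).$$
So Column uses at most the fraction $\kappa/\lambda+o(1)$ of its budget.

Inequality (6) for $[1,T]$ puts $z_T$ within $O(r/T)$ of $x_f\otimes\bar y$, where $\bar y$ is Column's empirical mixture. Both regrets are at most $o(T)$. Propositions 1(c) and 2(c) finish the proof. □

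### 6.2 Earning negative regret

Fix $0<\lambda<\kappa'<\kappa$ and $\eta>0$. Let $X\subseteq\Delta_m$ be a nonempty compact set on which $\Phi_\lambda$ is positive, and put $\gamma=\frac13\min_X\Phi_\lambda$. Choose $\alpha>0$ with $\alpha\ln m<\kappa'-\lambda$. Row keeps the scores and weights
$$V_t(k)=\sum_{s\le t}A(k-x_s,j_s),\qquad w_t(k)=\frac{\exp(V_{t-1}(k)/(\alpha r))}{\sum_{k'}\exp(V_{t-1}(k')/(\alpha r))}.$$

Time is divided into blocks of length $\lceil\beta r\rceil$. The weights move by $O(1/(\alpha r))$ per round. We can therefore choose the constant $\beta>0$ so small that, throughout a block that starts with weights $w$,
$$\|w_t-w\|\le\eta/2\qquad\text{and}\qquad |A(w_t-w,j)|\le\gamma\ \text{ for all }j.\tag{7}$$

**Algorithm 2 (for Row).** At the start of each block, let $w$ be the current weights.

1. If $w\in X$, *attack*: throughout the block, play a fixed $x$ that attains $\Phi_\lambda(w)$.
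2. Otherwise, *wait*: in each round $t$ of the block, play $x_t=w_t$.

Let $N_t$ be the number of attacking rounds up to time $t$.

**Proposition 5.** *For all large $T$, if $E$ holds and $M_2\le r$, then as long as Algorithm 2 runs,*
$$\mathrm{Reg}_1([1,t])\le\kappa' r-\gamma N_t.\tag{8}$$

*Proof.* Put $\Psi_t=\alpha r\ln\sum_k\exp(V_t(k)/(\alpha r))$. Then $\max_kV_t(k)\le\Psi_t$ and $\Psi_0=\alpha r\ln m$. A second-order expansion gives
$$\Psi_t-\Psi_{t-1}\le A(w_t-x_t,j_t)+O(1/r).$$
The first term on the right is zero while Row waits. During an attack it is at most $\lambda g(x_t,j_t)-2\gamma$, by the choice of $x$ and (7).

Let $L_t$ be the sum of $g(x_s,j_s)$ over the attacking rounds $s\le t$. Using (2) and $T/r=o(r)$, we obtain
$$\mathrm{Reg}_1([1,t])\le\alpha r\ln m+\lambda L_t-2\gamma N_t+o(r).\tag{9}$$

Row's mixed action is constant on an attacking block. By (2), Column's total loss on such a block, or on an initial part of it, is its regret there plus $O(\nu)$. The attacking rounds up to time $t$ form at most $1+N_t/(\beta r)$ such intervals. Any $K$ of them contribute at most $r+O(K\nu)$. Therefore
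$$L_t\le\Big(1+\frac{1+N_t/(\beta r)}K\Big)\big(r+O(K\nu)\big)=(1+o(1))\,r+o(1)\,N_t,$$
because $K\to\infty$. Substituting in (9) proves (8). □

Thus Column cannot keep resisting the attacks, and by not resisting them it finances Row.

### 6.3 Proof of the criterion

We use Algorithm 2 with three different sets $X$.

**Proposition 6.** *If $\kappa>\rho(f)$, Column cannot teach $f$.*

*Proof.* Choose $\rho(f)<\lambda<\kappa'<\kappa$. Since $\Phi_\lambda(x_f)>0$, we may take $X=\{w:\|w-x_f\|\le\eta\}$ for a small $\eta>0$. Let Row use Algorithm 2, guarded at $\kappa'r$.

Suppose that some Column learner teaches $f$. With probability $1-o(1)$, the event $E$ holds, $M_2\le r$, the guard is not triggered, and $z_T=f+o(1)$. We derive a contradiction on this event.

Row's regret at $f$ is zero, so (8) gives $N_T=o(T)$. By (7), it follows that
$$\|x_t-x_f\|\ge\eta/2\quad\text{in all but }o(T)\text{ rounds}.\tag{10}$$

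Next, cut the blocks into $Q=O(T\sqrt K/r)$ pieces of length at most $r/\sqrt K$. On a piece $I$, Row's mixed action varies by $O(K^{-1/2})$. Hence
$$\sum_Ig(x_t,j_t)\le\mathrm{Reg}_2(I)+O(\nu)+O(|I|/\sqrt K).$$
Adding the pieces in groups of $K$ gives
$$\sum_{t\le T}g(x_t,j_t)\le(1+Q/K)\big(r+O(K\nu)\big)+O(T/\sqrt K)=o(T).$$

Since $z_T=f+o(1)$, equation (2) gives $\sum_tB(x_t,y_f-j_t)=o(T)$ and $\sum_tA(x_f-x_t,y_f)=o(T)$. It follows that $\sum_th(x_t)=o(T)$, where
$$h(x)=g(x,y_f)+A(x_f-x,y_f).$$
Both terms of $h$ are continuous and nonnegative. They vanish together only when $(x,y_f)$ is an equilibrium, that is, only at $x_f$. So $h$ is bounded away from zero on $\{\|x-x_f\|\ge\eta/2\}$, contradicting (10). □

**Proposition 7.** *If $\kappa>\rho(f)$ for every equilibrium $f$, Row can teach exactly the outcomes in $\mathcal P$.*

*Proof.* Let $\mathcal Q$ be the convex hull of the outcomes $x\otimes j$ with $g(x,j)=0$. Conditioning on Column's action shows that $\mathcal Q$ is the polytope defined by the second family of inequalities in (4).

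*Only outcomes in $\mathcal P$ can be taught.* Fix a Row learner. Let Column play, in every round, a pure best response to the mixed action that this learner prescribes, and guard this strategy. On $E$, its window regret is $O(K\nu)$, the guard is not triggered, and $z_T$ is within $o(1)$ of $\mathcal Q$. Row's regret is at most $o(T)$ with probability $1-o(1)$. Hence the distance from $z_T$ to $\mathcal P$ tends to zero in probability.

*Every $\mu\in\mathcal P$ can be taught.* Choose $\max_f\rho(f)<\lambda<\kappa'<\kappa$. By Proposition 3(b), $\Phi_\lambda$ is positive on all of $\Delta_m$.

For any $w$, take an $x$ attaining $\Phi_\lambda(w)$ and a best response $j$ to $x$. Then $A(w-x,j)\le-\min\Phi_\lambda<0$. By the minimax theorem, some $\mu^-\in\mathcal Q$ gives Row strictly negative regret against every action.

Fix $\varepsilon>0$. Mix a little of $\mu^-$ into $\mu$, and then perturb using Proposition 1(b). This yields a finite mixture
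$$\mu'=\sum_qa_q\,x^q\otimes j^q,\qquad\|\mu'-\mu\|\le\varepsilon/2,$$
in which each $j^q$ is the unique best response to $x^q$, and at which all of Row's regrets are strictly negative.

In a *cycle* of $\lceil Hr\rceil$ rounds, Row plays each $x^q$ for $a_qHr+O(1)$ consecutive rounds. Suppose that $E$ holds and $M_2\le r$. Column's regret on each segment is at most $r$, so it departs from $j^q$ in only $O(r)$ of the segment's rounds. This constant does not depend on $H$. The empirical outcome of every cycle is therefore within $O(1/H)+o(1)$ of $\mu'$. Fix $H$ so large that it is within $\varepsilon/4$ of $\mu'$ and gives Row negative regret against every action.

Inside a cycle, Row's regret can rise by at most $CHr$ for a constant $C$. Row pays for this in advance. It first runs Algorithm 2 with $X=\Delta_m$ for $\lceil CHr/\gamma\rceil$ rounds, which by (8) brings its regret down to at most $\kappa'r-CHr$. It then repeats the cycle until the end.

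Its regret never exceeds $\kappa'r$. The opening phase and the last incomplete cycle take $O(r)=o(T)$ rounds, so $\|z_T-\mu\|\le\varepsilon$ for large $T$. Apply Proposition 2(c). □

**Proposition 8.** *Let $f$ be an equilibrium. If $\kappa>\rho(e)$ for every equilibrium $e\ne f$, Row can teach $f$.*

*Proof.* Choose $0<\lambda<\kappa'<\kappa$ with $\lambda>\rho(e)$ for all $e\ne f$. By Proposition 3(a) with the players exchanged, we can also choose $0<\lambda'<\rho'(f)$.

Fix $\varepsilon>0$. Take $\eta>0$ so small that $2\eta$ serves in Proposition 1(c) for the accuracy $\varepsilon/2$, and that
$$X=\{w:\|w-x_f\|\ge\eta\}$$
is nonempty. By Proposition 3(b), $\Phi_\lambda$ is positive on $X$.

Row runs Algorithm 2 until the first time $s$ at which $\gamma N_s\ge(1+1/\lambda')r$. Put $s=T$ if there is no such time. After round $s$, Row defends $f$ using Algorithm 1, with the players exchanged and parameter $\lambda'$.

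Suppose that $E$ holds and $M_2\le r$. By the exchanged form of (6), the second phase adds at most $r/\lambda'+O(\nu)$ to Row's regret. Together with (8), this gives $M_1\le\kappa'r$.

Consider a phase that lasts at least $\varepsilon T/4$ rounds. On it, both players have average regret at most $o(1)$.

- In the first phase, all but $O(r)$ rounds are waiting rounds, in which $\|x_t-x_f\|\le3\eta/2$. Its empirical outcome is therefore within $2\eta$ of some $x_f\otimes y$.
- In the second phase, the exchanged form of (6) puts the empirical outcome within $o(1)$ of some $x\otimes y_f$.

In both cases Proposition 1(c) puts the outcome within $\varepsilon/2$ of $f$. A shorter phase contributes at most $\sqrt2\,\varepsilon/4$ to the overall error. Hence $\|z_T-f\|\le\varepsilon$, and Proposition 2(c) applies. □

*Proof of Theorem 1.* The statement about Column is given by Propositions 4 and 6. Case 1 is Proposition 7. In case 2, Row can teach the element of $S$ by Proposition 8. Column can teach it too, so by Proposition 2(a) Row can teach nothing else. In case 3, Column can teach two different outcomes, so by Proposition 2(a) Row can teach none. □

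### 6.4 Consequences and examples

We keep the assumptions of Section 2.

**Corollary 1.** *For an equilibrium $e$, let $\pi(e)=\max_{f\ne e}\rho(f)$, with $\pi(e)=0$ if $e$ is the only equilibrium. If $\kappa>\pi(e)$, Row can teach $e$. If $\kappa<\pi(e)$, Row cannot teach $e$, and Column can teach another equilibrium.*

*Proof.* Combine Propositions 8, 4 and 2(a). □

In particular, Row can teach a unique equilibrium at every positive budget ratio, however small.

**Corollary 2.** *In case 1 of Theorem 1, the largest limiting average payoff that a Row learner can guarantee against all Column learners is $\max_{\mu\in\mathcal P}\sum_{i,j}\mu(i,j)A(i,j)$. In case 2 it is Row's payoff at the equilibrium in $S$.*

*Proof.* Theorem 1 gives the lower bounds. The upper bounds come from the best-responding learner in Proposition 7 and from Column's teacher in Proposition 4. □

The next result does not need the two players to have different kinds of regret.

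**Corollary 3.** *Suppose that $\rho(f)\rho'(f)>1$. Then $f$ is the unique maximizer of both $\rho$ and $\rho'$. For $1/\rho'(f)<\kappa<\rho(f)$, each player can teach $f$ and no other outcome. This remains true if both budgets apply to ordinary regret, or both to window regret.*

*The hypothesis holds when $f$ is*

*(a) the strictly risk-dominant equilibrium of a $2\times2$ coordination game;*

*(b) the unique potential maximizer of a weighted potential game;*

*(c) a diagonal equilibrium that strictly risk dominates every other diagonal equilibrium pairwise [15], in a symmetric game whose diagonal profiles are all strict equilibria.*

*In (c), and in (b) for an exact potential, the interval contains $\kappa=1$.*

*Proof.* Proposition 4 uses only the opponent's ordinary regret, and it bounds the teacher's window regret. Window regret is at least ordinary regret. So both players can teach $f$ on the stated interval, under each choice of regret notions, and Proposition 2(a) excludes other outcomes.

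For $e\ne f$, the same argument shows that no $\kappa$ satisfies $1/\rho'(f)<\kappa<\rho(e)$. Thus $\rho(e)\le1/\rho'(f)<\rho(f)$. The argument for $\rho'$ is symmetric.

For a pure equilibrium $f=(i^*,j^*)$, take $j=j^*$ in (3). Convexity of $g$ in its first argument gives
$$\rho(f)\ge\min_{i:\,g(i,j^*)>0}\frac{A(i^*,j^*)-A(i,j^*)}{g(i,j^*)},\tag{11}$$
where an empty minimum is infinite.

(a) Let $u_1,u_2$ be the players' losses from deviating at $f$, and $v_1,v_2$ their losses at the other pure equilibrium. Then (11) gives $\rho(f)\ge u_1/v_2$ and $\rho'(f)\ge u_2/v_1$. Strict risk dominance means $u_1u_2>v_1v_2$.

(b) Let the players' payoff differences be $a$ and $b$ times those of a potential $P$, where $a,b>0$. Each ratio in (11) equals
$$\frac ab\cdot\frac{P(i^*,j^*)-P(i,j^*)}{\max_lP(i,l)-P(i,j^*)}>\frac ab.$$
Likewise $\rho'(f)>b/a$.

(c) Strict pairwise risk dominance says that $A(i^*,i^*)-A(i,i^*)>A(i,i)-A(i^*,i)$ for all $i\ne i^*$. Hence every ratio in (11) exceeds one. By symmetry, $\rho'(f)=\rho(f)$. □

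In case (c), with equal budgets for the same kind of regret, the teacher belongs to the very class that it teaches. This is a strong form of the self-teachability sought in [16].

**Coordination games.** In a $2\times2$ coordination game, (3) can be solved directly. With the notation of part (a), the two pure equilibria and the mixed one have leverages
$$\frac{u_1}{v_2},\qquad\frac{v_1}{u_2},\qquad\frac{\min(u_1,v_1)}{u_2+v_2}.$$
For the battle of the sexes with diagonal payoffs $(3,1)$ and $(1,3)$ and zeros elsewhere, these are $1$, $1$ and $1/4$. The player with the larger budget can teach its favourite equilibrium.

| | Stag | Hare |
|---|---|---|
| **Stag** | 4, 4 | 0, 3 |
| **Hare** | 3, 0 | 3, 3 |

*Fig. 6.1: Stag hunt game.*

In Figure 6.1, Stag has leverage $1/3$ and Hare has leverage $3$. For $1/3<\kappa<3$, either player can teach Hare and neither can teach Stag, although both prefer it.

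**A game without pure equilibria.**

| | 1 | 2 | 3 |
|---|---|---|---|
| **1** | 1, 0 | 0, 1 | 0, 0 |
| **2** | 0, 0 | 1, 0 | 0, 1 |
| **3** | 0, 1 | 0, 0 | 1, 0 |

*Fig. 6.2: Shapley's game.*

The only equilibrium in Figure 6.2 is uniform play. To check (3), assume by symmetry that the first coordinate of $x$ is the largest. If the second is at most $1/3$, then $j=2$ works. Otherwise $x=(\frac13+a,\frac13+b,\frac13-a-b)$ with $a\ge b>0$. Then only $j=3$ can work, and it requires $a+b\ge\lambda(a-b)$. The leverage is therefore exactly $1$.

On $\mathcal P$ we have $\mu(j,j)\le\mu(j-1,j)$, with indices modulo 3, so Row's payoff is at most $1/2$. The uniform distribution on the six nonzero cells attains this bound. By Corollary 2, Row's guaranteed payoff jumps from $1/3$ to $1/2$ as its budget passes Column's.

## 7. DISCUSSION AND FUTURE RESEARCH

### 7.1 Discussion

In our model, the roles of teacher and follower are determined by the budget ratio and one number per equilibrium. A single irreversible switch from teaching to following, as in [16], is enough to attain every positive statement of Theorem 1. The negative statements hold for all strategies, so alternating between the roles cannot improve the thresholds.

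The two kinds of regret are a real assumption. Row can save negative regret and Column cannot. If Column is held only to ordinary regret, case 1 fails whenever some outcome in $\mathcal P$ gives Column strictly negative regret, since Column can then use its savings to play as it likes in the final rounds. For ordinary regret on both sides we have proved Proposition 4 and Corollary 3, but no complete characterization.

### 7.2 Future research

Such a characterization is the first open problem. Two boundary cases also remain: ratios equal to a leverage, and budgets of order exactly $\sqrt T$, where random fluctuations are as large as the budgets. Finally, our strategies use both payoff matrices and the horizon. It would be interesting to learn how much additional budget a teacher needs when it lacks this information.
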